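# A Constant-Factor Approximation for Unsplittable Flow on Bounded-Degree Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *unsplittable flow problem* (UFP) in undirected $n$-vertex graphs. Edge capacities are arbitrary, except that no demand may exceed the smallest capacity. We give randomized constant-factor approximation algorithms, and constant bounds on the integrality gap of the flow relaxation, in the following cases:

- UFP on the Cartesian product of any two connected bounded-degree graphs, each having at least $\log^{\gamma} n$ vertices. The constant $\gamma$ depends only on the degree bound. This class contains constant-degree expanders, where the best ratio known to us was $O(\log^2 n)$.
- UFP with uniform capacities on an explicit family of constant-degree strong expanders, where the previous ratio was $O(\sqrt{\log n})$.
- UFP on hypercubes and butterflies.

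No capacity is violated. The main algorithm alternates randomized rounding with an alteration step that uses minimum-cost flows to repair overloaded paths.

## 1 Introduction

An instance of the *unsplittable flow problem* (UFP) consists of a connected graph $G=(V,E)$ on $n$ vertices, edge capacities $c_e$, and terminal pairs $(s_p,t_p)$ with demands $\rho_p$ and profits $w_p$. We seek a most profitable set of pairs that can be routed within the capacities, each on a single path. Throughout we make the *no-bottleneck assumption*, normalized as $\rho_p\le 1\le c_e$. The case of equal capacities is called UCUFP. When all demands, profits and capacities are 1, we get the *edge-disjoint paths* problem (EDP).

Chakrabarti, Chekuri, Gupta and Kumar [2] studied how well UFP can be approximated in terms of $G$ alone, whatever the capacities. They obtained a constant ratio on lines and rings. On constant-degree expanders, hypercubes and butterflies they obtained $O(\log^2 n)$. This leaves open whether a constant ratio is possible in networks of high bandwidth. We show that it is, and that a Cartesian product supplies the necessary structure even when both factors are hard networks.

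### 1.1 Our Results

The product $G_1\Box G_2$ has vertex set $V(G_1)\times V(G_2)$. Two vertices are adjacent if they agree in one coordinate and are adjacent in the other.

**Theorem 1.1** *For every $\Delta$ there are constants $\gamma,\kappa$ with the following property. Let $G=G_1\Box G_2$ have $n$ vertices, where $G_1,G_2$ are given connected graphs, each of maximum degree at most $\Delta$ and with at least $\log^\gamma n$ vertices. For every no-bottleneck UFP instance on $G$, we can compute in expected polynomial time a feasible solution whose expected profit is at least $1/\kappa$ times the optimum of the flow relaxation.*

The theorem follows from a local condition on $G$ that suffices for rounding (Theorem 3.1). We obtain constant ratios for:

- UFP on the product of a constant-degree expander with itself, which is again an expander;
- UCUFP on an explicit family of strong expanders in the sense of Frieze [6];
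- UFP on butterflies, and on meshes and tori with equal sides in any fixed dimension at least two.

These appear in Corollary 3.2. The hypercube has unbounded degree and is treated by a separate, shorter argument (Theorem 4.1).

### 1.2 Techniques

The algorithm of [2] samples paths from a scaled fractional solution and discards those that meet an overload. If the scaling factor is constant, a long path may almost surely meet one, so we have to repair paths.

A product has room for repairs at every scale. It can be divided into cells, and a path that has to cross a sequence of cells can do so on many different rows and columns. We assign common overloads to small cells, and rare clusters of overloads to larger ones.

The difficulty is that overloads are correlated. A few paths that travel together may collide with very many others, all of which then pass through one cell. Repairing every collision would overload that cell. The few responsible paths should skip most of their collisions, but a path can be responsible in one cell and a bystander in the next.

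We resolve this by attaching a small amount of shortcut capacity to each overload and letting each pair solve a minimum-cost flow problem. Duality shows that few overloads survive near any cell. Repeating the step gives a new fractional solution in which the current scale can no longer be overloaded. We then round again at the next scale.

### 1.3 Relationship to Previous Work

In general graphs the integrality gap is $\Theta(\sqrt n)$ [3, 8], and it remains unbounded when constant congestion is allowed [1]. Kolman and Scheideler [11] gave an $O(F_G)$ approximation for uniform capacities, where $F_G$ is the *flow number*. For arbitrary capacities, [2] gives $O(F_G\log n)$. Bounded-degree graphs have $F_G=\Omega(\log n)$, so neither bound can be constant for them. For UCUFP on strong expanders, [2] gives $O(\sqrt{\log n})$. We know of no earlier constant bound on any family of bounded-degree expanders, even for EDP.

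Constant ratios are known for trees [4], for graphs of bounded treewidth [5], and for planar graphs with congestion 2 [16]. The closest precedent is the algorithm of Kleinberg and Tardos [9] for EDP on the two-dimensional mesh and other densely embedded graphs.

We borrow from [9] the idea of using local crossbars to simulate a network of larger capacity. Refinement through successive scales by the Local Lemma follows Leighton, Maggs and Rao [12]. Our hierarchy of rare overloads resembles the error hierarchy of Gács [7]. Random intermediate destinations are due to Valiant [18], and we take rounding with alteration from [2, 17].

## 2 Preliminaries

Logarithms are to base 2. A vertex set is *connected* if it induces a connected subgraph. We may assume that $n$ is large, since otherwise the ratio of [2] is already constant.

### 2.1 The LP Relaxation

The relaxation has a variable $f_P\ge0$ for each pair $p$ and each simple $s_p$–$t_p$ path $P$. Let $x_p$ be the total flow of pair $p$. We maximize $\sum_p w_px_p$ subject to $x_p\le1$ and $\sum_p\sum_{P\ni e}\rho_pf_P\le c_e$. An optimal solution with polynomially many paths can be found in polynomial time.

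A *unit instance* has unit demands and positive integer capacities $u_e$. The next lemma uses the grouping technique of [4, 10].

**Lemma 2.1** *A constant-factor rounding algorithm for all unit instances on $G$ gives one for all no-bottleneck instances on $G$.*

**Proof:** For the demands above $1/4$, the flow $f/8$ is feasible in the unit instance with $u_e=\lfloor c_e\rfloor$.

For $h\ge2$, let $y_h(e)$ be the sum of $f_P$ over paths through $e$ whose demand lies in $(2^{-h-1},2^{-h}]$. On this class, $f/4$ is feasible in the unit instance with $u_e=1+\lfloor y_h(e)/4\rfloor$. Solutions for all these classes can be combined, since
$$\sum_{h\ge2}2^{-h}\bigl(1+y_h(e)/4\bigr)\le \tfrac12+\tfrac12c_e\le c_e.$$
Return the better of this combination and the solution for the large demands. ∎

From now on all instances are unit instances.

### 2.2 Fabrics

**Definition 2.2 (Fabric)** *Fix an integer $C\ge1$. A $k$-fabric of $G$ with exponent $C$ consists of:*

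- *a partition of $V$ into connected sets, called* cells;
- *for any $v,v'$ in equal or adjacent cells, a random simple $v$–$v'$ path that can be sampled in polynomial time, called a* link;
- *for each cell $Q$, a connected* zone *containing $Q$ and every possible link with an end in $Q$.*

*A $(Q,Q')$-link is the link between independent uniform vertices of $Q$ and $Q'$. We require:*

*(F1) Every zone has at most $k^C$ vertices, and every vertex lies in the zones of at most $k^C$ cells.*

*(F2) Suppose ordered pairs of distinct adjacent cells have weights $\omega\ge0$, with total weight at most 1 at each cell. Then every possible link $\lambda$ satisfies*
$$\sum_{Q,Q'}\omega(Q,Q')\,\Pr[\text{a }(Q,Q')\text{-link shares an edge with }\lambda]\le 1/k.$$

We use the following standard partition twice. A connected graph with maximum degree at most $\Delta$ and at least $T$ vertices can be divided into connected sets of sizes between $T$ and $(\Delta+1)T$. To do so, repeatedly detach from a rooted spanning tree a minimal rooted subtree with at least $T$ vertices, and add the final remainder to the last set.

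**Lemma 2.3** *(a) If $G_1,G_2$ are connected, with maximum degree at most $\Delta$ and at least $4k$ vertices each, where $k\ge 2$, then $G_1\Box G_2$ has a $k$-fabric whose exponent depends only on $\Delta$.*

*(b) For $k\ge2$, a butterfly whose dimension is at least a sufficiently large multiple of $\log k$ has a $k$-fabric with an absolute constant exponent.*

**Proof:** (a) Partition each factor with $T=4k$, and take the products of parts as cells. Adjacent cells agree in one of their two parts. The link from $(x,y)$ to $(x',y')$ travels in row $y$ to $(x',y)$ and then in column $x'$, staying inside the two cells. The zone of a cell is its union with all adjacent cells, so (F1) holds.

A link $\lambda$ lies in at most two cells, and the pairs involving those cells have total weight at most 2. A random link can share an edge with $\lambda$ only by using the same row or the same column. This has probability at most $2/(4k)$, which proves (F2).

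(b) Divide the levels into intervals of between $r+1$ and $2r+1$ levels. The cells are the components induced on single intervals, and each has at least $2^r$ vertices. Call the components induced on two consecutive intervals *blocks*. The zone of a cell is the union of the one or two blocks containing it.

To link $v$ and $v'$, fix a block containing both cells and pick a uniform target in its last level. From each of $v,v'$, follow straight edges to the first level of the block, and then go forward to the target. Remove any cycles.

Under the weights in (F2), each vertex starts weight at most $2^{-r}$. The forward moves are doubly stochastic, so each vertex is visited by expected weight $O(r2^{-r})$. A link has $O(r)$ vertices, so the sum in (F2) is $O(r^22^{-r})$. A suitable $r=O(\log k)$ gives both conditions. ∎

### 2.3 Probabilistic Tools

**Theorem 2.4 (Local Lemma; Moser and Tardos [15])** *Consider polynomially many efficiently testable bad events, determined by independent, efficiently samplable variables. An outcome avoiding all of them can be found in expected polynomial time in either of these cases:*

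1. *Each event has probability at most $q$ and shares variables with at most $d$ others, where $\mathrm eq(d+1)\le1$.*
2. *Each event depends on at most six variables, and the probabilities of the events depending on any one variable sum to at most $1/100$.*

**Theorem 2.5 (McDiarmid and Reed [14])** *Let $Z\ge0$ be a function of independent variables, and let $Z_p$ be its infimum over the $p$-th variable. Suppose that always $Z-Z_p\le1$ and $\sum_p(Z-Z_p)\le UZ$. Then for $t>0$,*
$$\Pr[Z\ge \mathrm EZ+t]\le\exp\left(-\frac{t^2}{2U(\mathrm EZ+t)}\right).$$

## 3 Approximation Bounds for UFP Based on Fabrics

**Theorem 3.1** *For all $\Delta,C$ there are $\gamma,\kappa$ with the following property. Suppose $G$ has maximum degree at most $\Delta$ and is given with a $k$-fabric of exponent $C$ for every integer $2\le k\le\log^\gamma n$. Then for every no-bottleneck instance on $G$ we can compute, in expected polynomial time, a feasible solution of expected profit at least $1/\kappa$ times the LP optimum.*

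Theorem 1.1 follows by Lemma 2.3(a). We derive the other consequences before giving the proof.

**Corollary 3.2** *Under the no-bottleneck assumption, each of the following has a constant integrality gap and a constant-factor approximation:*

*(a) UFP on $H\Box H$, where $H$ is connected and of bounded degree. These graphs include constant-degree expanders.*

*(b) UFP on butterflies, and on meshes and tori with equal sides in a fixed dimension at least two.*

*(c) UCUFP on an explicit infinite family of constant-degree strong expanders, as defined in [2, Definition 2.2].*

**Proof:** Parts (a) and (b) follow from Lemma 2.3. The Laplacians of $H$ and $H\Box H$ have the same spectral gap, so the product is an expander when $H$ is.

For (c), let $H$ be a non-bipartite $d$-regular Ramanujan graph [13], with adjacency matrix $M$. Let $G$ have adjacency matrix $(M+I)\otimes(M+I)-I$. It is regular of degree $d'=d^2+2d$, and its second eigenvalue is $O(d'/\sqrt d)$. Hence at least $(1-O(d^{-1/2}))\,d'|S|(1-|S|/n)$ edges leave each vertex set $S$. For a large constant $d$, this makes $G$ a strong expander.

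The graph $G$ consists of $H\Box H$ and diagonal edges. Replace each diagonal edge by a path of length two in $H\Box H$. With uniform capacities, every feasible flow becomes feasible in $H\Box H$ after division by $2d+1$. Now apply (a). ∎

The rest of this section proves Theorem 3.1.

### 3.1 Routes and Levels

**Parameters.** Let $a=200C$, let $W_1$ be a sufficiently large integer, and put
$$W_{j+1}=W_j^{\,a},\qquad k_j=W_{j+2}^{10},\qquad T_j=k_j^{10C}.$$
Constants in $O(\cdot)$ depend on $\Delta$ and $C$, but not on $W_1$. Let $J$ be the least index with $W_J\ge10\log n$. Since $n$ is large, $J\ge4$. Also $k_{J-1}\le(10\log n)^{10a^2}$. Taking $\gamma=20a^2$, we can therefore fix a $k_j$-fabric for every $j<J$. Its cells are the *$j$-cells*.

**Hubs.** We first group the vertices joined by edges of large capacity. Start with singletons and scan the edges by decreasing capacity. When $e$ joins different current sets $X,Y$, merge them if $u_e\ge4(|X|+|Y|)$. Call the final sets *hubs*. By construction:

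- (H1) Each hub $X$ has a spanning tree whose edges have capacity at least $4|X|$.
- (H2) Each edge between different hubs $X,Y$ has capacity less than $4(|X|+|Y|)$.

A vertex is *$j$-rich* if its hub has at least $T_j$ vertices. Divide every such hub into connected *$j$-pieces* of sizes between $T_j$ and $(\Delta+1)T_j$. Every smaller hub is a single $j$-piece.

Put $N_0(v)=\{v\}$. Let $N_j(v)$ be the union of the $j$-cells that meet a $j$-piece meeting $N_{j-1}(v)$. These sets are connected and increase with $j$. We say that $v$ *touches* the $j$-cells contained in $N_j(v)$. By induction,
$$|N_j(v)|\le k_j^{12C},\qquad |\{v:z\in N_j(v)\}|\le k_j^{12C}.\tag{3.1}$$

**Routes.** A *route* for a pair is a sequence of *positions*, each located at a vertex, that leads from one terminal to the other. Consecutive positions are joined by one of three kinds of *step*:

- an *edge step*, of level 0, along an edge with $u_e\ge2W_3$;
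- a *hub step*, of level 0, between vertices of one hub;
- a *virtual step*, of some level $j\ge1$, between equal or adjacent vertices.

Every maximal run of hub steps must be adjacent to a virtual step. Virtual steps of level $j$ are placeholders, to be replaced later by links of the $k_j$-fabric.

The *$j$-span* from a position, in a given direction, follows the route until one of the conditions below holds. The first applicable condition gives its type.

1. *Rich:* the current vertex is $j$-rich.
2. *Full:* $T_j$ steps have been taken.
3. *Blocked:* the next step has level at least $j$.
4. *Terminal:* the route ends.

A span may consist of its initial position alone. The *$j$-margins* of a route are the $j$-spans leading away from the ends of its maximal runs of level-$j$ steps. They give links room to rejoin the route.

The *$j$-footprint* of a route consists of the $j$-cells that contain an end of a level-$j$ step or meet the $j$-piece of a position on a $j$-margin. A step that has level $j$, or lies on a $j$-margin, *claims* all $j$-cells touched by its ends. Thus every cell in the footprint is claimed.

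**Variants.** A *$j$-jump* is a nonempty sequence of level-$j$ steps, optionally preceded and followed by one hub step between $j$-rich vertices. A *$j$-variant* of a route $R$ leads from the first position of $R$ to its last. It consists of disjoint intervals of $R$, traversed in either direction and joined by $j$-jumps. It is again a route, because a run of hub steps that loses its virtual neighbor now ends at a jump.

**Lemma 3.3** *Let $R'$ be a $j$-variant of $R$, and let $1\le\ell<j$. A step of $R'$ claims only $\ell$-cells that it claimed in $R$. Every terminal $\ell$-margin of $R'$ is one of $R$.*

**Proof:** All level-$\ell$ steps of $R'$ come from $R$. An $\ell$-span cannot enter a $j$-jump, since it would be rich or blocked at the entrance. So each $\ell$-margin of $R'$ is an initial segment of one of $R$, or is a single position at the entrance of a jump. ∎

### 3.2 Lowering the Level of a Route

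Let $R$ have all levels at most $j$. Write $k=k_j$ and $T=T_j$. The *stretches* of $R$ are the intervals before, between and after its maximal runs of level-$j$ steps. If one margin of a stretch is blocked, both are, and each covers the whole stretch.

The following random procedure is the *descent from level $j$*. It leaves $R$ unchanged if $R$ has no level-$j$ step.

1. **Choose exits.** Each $j$-margin that is not blocked gets an *exit position* and an *exit vertex*.
   - For a full margin, draw a uniform position from its middle third, and use the vertex of that position.
   - For a rich margin, use its last position, and draw a uniform vertex from the $j$-piece of that position. Margins of $R$ ending in the same piece share one draw.
   - For a terminal margin, use the terminal.

2. **Choose cells.** Discard the stretches with blocked margins. From every other stretch, keep the interval between its two exit positions, or between its exit position and the end of $R$.

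   The exit vertices of consecutive kept intervals are joined by a walk inside the $j$-footprint: follow $R$, using paths inside pieces where needed. Record the sequence of cells on each such walk. While some cell occurs twice, in the same or different sequences, identify the two occurrences and delete everything between them, including kept intervals.

3. **Choose links.** Draw a uniform vertex in each remaining cell. Join consecutive drawn vertices of each sequence by *inner links*. Join the first and last to their exit vertices by *end links*. At a rich exit, add a hub step between the exit vertex and the exit position.

For $j\ge2$, give all link steps level $j-1$, adding a stationary step if a jump would be empty. The result is a $(j-1)$-variant of $R$. For $j=1$, the links are ordinary paths of $G$.

For $j\ge2$, call a position *fresh* if it lies on a new virtual step, or is a position of $R$ within $T_{j-1}$ steps of the exit of a full margin. Every $(j-1)$-margin of the result is an initial segment of an old one, consists of fresh positions, or is a single rich position. Hence:

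> (∗) Every $(j-1)$-cell claimed by the result was claimed by $R$ or is touched by a fresh position.

If $R$ has no terminal $j$-margin, then no new terminal $(j-1)$-margin arises either.

A family of routes with nonnegative weights is *$j$-admissible* if:

- (A1) All levels are at most $j$. If $j\ge2$, no $j$-margin is terminal.
- (A2) At any vertex that is not $j$-rich, each route has at most $k^{2C}$ positions lying between two steps of level below $j$.
- (A3) The routes with any given $j$-cell in their footprint have total weight at most $\sqrt k$.

A position has the weight of its route.

**Lemma 3.4** *Apply the descent to each route of a $j$-admissible family, where $j\ge2$.*

*(a) For each $(j-1)$-cell, the fresh positions touching it have expected total weight at most $k^{-1/4}$.*

*(b) If all weights are 1, we can efficiently find an outcome in which each $(j-1)$-cell is touched by fresh positions of only $O(1)$ routes.*

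**Proof:** Fix a vertex $z$. A position lies on at most two margins, and a middle third has at least $T/4$ positions. By (A2), the expected number of exit draws of one route that select $z$ is at most $(8k^{2C}+1)/T$. It is zero unless the cell of $z$ is in the footprint. By (A3),
$$\mathrm E[\text{weight of exit draws selecting }z]\le k^{-7C}.\tag{3.2}$$

There are three sources of fresh positions at $z$.

- *End links.* An end link through $z$ starts at one of at most $k^{2C}$ exit vertices, and a route has at most two end links per cell. By (3.2), these contribute $O(k^{-5C})$.
- *Positions near exits.* The calculation behind (3.2) gives $O(T_{j-1}k^{-7C})$.
- *Inner links.* Condition on the exits. Each route uses a cell at most once, so inner links have weight at most $2\sqrt k$ at each cell. For each edge at $z$ that lies on a possible link, apply (F2) to that link. The contribution is $O(k^{-1/2})$.

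By (3.1), at most $k_{j-1}^{12C}=k^{0.06}$ vertices touch a given $(j-1)$-cell. This proves (a).

For (b), we fix the exits first and the links afterwards. Let $r$ be a constant. In the first stage, the bad event for a $(j-1)$-cell $Q$ is that $r$ routes each have an exit of the following kind: some vertex touching $Q$ lies in the zone of the exit's cell, or at one of the fresh positions near the exit. In the second stage, the bad event is that $r$ routes have inner links touching $Q$.

Different routes are independent, so the estimates above bound each probability by $k^{-r/4}$. By (F1), (3.1), (A2) and (A3), each event depends on $k^{O(1)}$ draws, and each draw affects $k^{O(1)}$ events. These exponents do not depend on $r$. For a large constant $r$, Theorem 2.4(1) applies in both stages. ∎

**Lemma 3.5** *Consider a 1-admissible family with unit weights. Suppose terminal 1-margins of different routes end at distance greater than $T_1^3$ from each other. Then we can efficiently find a descent in which different routes have distinct exit vertices and edge-disjoint links.*

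**Proof:** Call two vertices *close* if some zone meets the zones of both their cells. Each vertex is close to at most $k^{5C}$ vertices, all within distance $3k^C$.

First choose the exits. It is bad for two different draws to select close vertices, even if they belong to the same route. It is also bad for a draw to select a vertex close to a terminal exit.

For a fixed draw, events of the first kind have total probability at most $k^{-2C}$, by (3.2). The possible values of the draw are within distance $T^2$ of each other, so they are close to terminal exits of at most one route. Events of the second kind therefore contribute at most $2k^{-2C}$. Theorem 2.4(2) avoids all these events.

Now different routes have distinct exit vertices and disjoint end links. Moreover, each zone meets the zones of at most two exit vertices, so an inner link can meet at most four end links.

Next choose the links. It is bad for two links of different routes to share an edge. A link depends on at most three variables, namely its two ends and its own randomness, and each variable affects at most two links. For a fixed link, (F2) bounds the total probability of collisions with inner links by $2/\sqrt k$. For a fixed inner link, collisions with end links contribute at most $4/k$. Theorem 2.4(2) applies again. ∎

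### 3.3 Rounding and Alteration

The algorithm makes passes $i=1,\dots,J-2$. Before pass $i$, each pair has an explicit distribution on routes, possibly including the outcome "no route". We maintain three invariants.

- (I1) Every possible route has levels at most $i$, has at most $k_{i+1}^{2C}$ positions at any vertex, and has no terminal $\ell$-margin for $\ell\ge2$.
- (I2) Whichever routes are drawn, each $\ell$-cell with $\ell<i$ is claimed by fewer than $W_{\ell+2}$ routes. If $i\ge2$, at most $u_e/2$ routes have an edge step on $e$.
- (I3) The expected number of steps claiming any given $i$-cell is at most 1.

Initially each pair chooses path $P$ with probability $\varepsilon f_P$. Edges with $u_e\ge2W_3$ become edge steps, and the others become virtual steps of level 1. A 1-cell can be claimed only by a route with a level-1 step within constant distance of it, and then only by a constant number of steps. Each edge carries at most $2W_3\varepsilon$ level-1 steps in expectation. So (I3) holds for a small constant $\varepsilon$, chosen after $W_1$. The other invariants are immediate.

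#### 3.3.1 The Selection Phase

Draw the routes independently. The *resources* of pass $i$ are the $i$-cells, each with *quota* $W_{i+2}$. In pass 1, every edge with $u_e\ge2W_3$ is also a resource. Its quota is $\lfloor u_e/2\rfloor$, and it is claimed by the edge steps on it. For every resource, the expected number of claiming steps is at most one hundredth of the quota.

We will mark steps of the drawn routes as *deleted*. Let $i+2\le j<J$, and let $\sigma$ be an undeleted step. Take the $j$-spans in both directions from both ends of $\sigma$, cutting them short at deleted steps. The *$j$-star* of $\sigma$ is the union of the $j$-cells touched by their positions. The star of a set of steps is the union of their stars.

**Definition 3.6 (Witness)** *A* witness of order *$j\ge i+2$ is a set $A$ of undeleted steps from distinct routes, with $W_j\le|A|<W_{j+1}$, that satisfies one of the following:*

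*(W1) All its steps claim one resource, whose quota is at most $|A|$.*

*(W2) We have $i+2<j\le J$, and $A$ is a disjoint union of witnesses of order $j-1$ whose $(j-1)$-stars contain a common $(j-1)$-cell.*

Deleting steps never creates a witness. If there are no witnesses, then for every resource the number of routes claiming it by undeleted steps is below its quota.

An undeleted step is *$j$-active* if it claims a resource of quota below $W_{j+1}$. All steps of an order-$j$ witness are $j$-active.

The $j$-star of an active step is connected. Indeed, consecutive positions involved are equal, adjacent, or in one $j$-piece. Now join two $j$-active steps when their $j$-stars intersect. By induction, every order-$j$ witness is connected in this graph, so its star is connected too.

The next two lemmas are proved in the appendix.

**Lemma 3.7** *Let $i+2\le j<J$, and let $Q$ be a $j$-cell. Before any deletions, the expected number of $j$-active steps whose $j$-star contains $Q$ is $k_j^{O(1)}$. Whenever there is no witness of order above $j$, the actual number is $k_j^{O(1)}$.*

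**Lemma 3.8** *Condition on the route of one pair, before any deletions. Any given step of that route lies in an order-$j$ witness with probability at most $2^{-W_j}$. With probability at least $1-1/n$, all witnesses can be listed in polynomial time, both now and after any deletions.*

If the listing exceeds its time bound, we reject all pairs. Otherwise we reject a pair in either of these cases:

- a step of its route lies in a witness of order at least $J$;
- for some $j<J$, one of its first or last $T_j+1$ steps lies in a witness of order $j$.

By (I1), a route has at most $n^2$ steps. Conditioned on its route, a pair is therefore rejected with probability at most
$$\frac1n+n^2\sum_{j\ge J}2^{-W_j}+\sum_{j\ge i+2}4T_j2^{-W_j}\le2^{-i-3}.\tag{3.3}$$

In pass 1 we also reject a pair if it has a terminal 1-margin and another drawn route has a level-1 step within distance $2T_1^3$ of that terminal. For small $\varepsilon$, this has conditional probability at most $1/8$. A 1-margin travels distance at most $T_1^2$, so the remaining routes satisfy the separation condition of Lemma 3.5.

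All steps of rejected routes are deleted. No further pair is rejected in this pass.

#### 3.3.2 The Alteration Phase

We run stages $j=J-1,J-2,\dots,i+2$. At the start of stage $j$:

- (L1) There is no witness of order above $j$.
- (L2) Each remaining pair has a distribution on $j$-variants of its drawn route that avoid deleted steps. Weighted by probability, the fresh positions from the preceding descent that touch any given $j$-cell have total weight at most $1/2$.

For $j=J-1$, each distribution consists of the drawn route alone, and there are no fresh positions. The following lemma is the central step of the proof.

**Lemma 3.9** *Given (L1) and (L2), we can efficiently delete further steps so that no witness of order $j$ remains. At the same time, we can give every remaining pair a distribution on $j$-variants avoiding all deleted steps, such that these variants, weighted by probability, form a $j$-admissible family.*

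**Proof:** Write $W=W_{j+1}$. Let $\mathcal A$ be the current list of order-$j$ witnesses, and keep their stars fixed throughout the proof. For a $j$-cell $Q$, let $\mathcal A_Q$ consist of the witnesses whose stars contain $Q$. We need two facts.

First, *some set of fewer than $W$ routes meets every member of $\mathcal A_Q$.* Take a maximal subfamily whose members use disjoint sets of routes. If its total size were at least $W$, some of its members would have total size in $[W,2W)$. They would form a witness of order $j+1$, contrary to (L1). The routes of this subfamily therefore suffice.

Second, $|\mathcal A_Q|\le2^{W^2}$. By Lemma 3.7, the graph on $j$-active steps has degree $k_j^{O(1)}$. Each member of $\mathcal A_Q$ is a connected set of fewer than $W$ nodes that contains one of $k_j^{O(1)}$ specified nodes. There are at most $k_j^{O(W)}\le2^{W^2}$ such sets.

**The networks.** A member of $\mathcal A$ *survives* as long as none of its steps is deleted. We run rounds with
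$$b=2^{-W^2},\ 2^{1-W^2},\ \dots,\ 2,\ 4.$$
In each round, every surviving witness $A$ receives capacity $b_A=b$. The others keep their last capacities.

Each pair, with drawn route $R$, has its own network. The nodes are the positions of $R$ and the $j$-cells. There are three kinds of connection.

- Each undeleted step is an undirected edge of infinite capacity. Its cost is 1 if it belongs to a surviving witness, and 0 otherwise.
- Each jump of a variant in (L2) is a hyperedge on the two positions it joins. Its capacity is the probability of that variant.
- Each $A\in\mathcal A$ with a step $\sigma$ on $R$ is a hyperedge of capacity $b_A$. It contains both ends of $\sigma$ and all cells in the star of $A$.

A hyperedge has cost 0, and its capacity bounds the total flow through it. Formally it is an arc $h^-\to h^+$ of that capacity, with free arcs of infinite capacity from each member to $h^-$ and from $h^+$ to each member.

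In every network, compute a minimum-cost unit flow from the first position of $R$ to the last. Then delete every step of cost 1 that carries no flow. A unit flow exists in the first round by (L2). It exists in later rounds because the previous flow remains feasible.

**Few witnesses survive a round.** Fix $R$ and $Q$. We claim that after the round, at most $2/b$ surviving members of $\mathcal A_Q$ have a step on $R$.

Take optimal dual potentials $\phi$ for the network of $R$. Complementary slackness gives the following.

- Along an arc of infinite capacity, $\phi$ rises by at most the cost, with equality if the arc carries flow.
- No arc carrying flow decreases $\phi$.
- An arc $h^-\to h^+$ along which $\phi$ rises is saturated.

By the second property, each of the sets $\{\phi<\phi(Q)\}$ and $\{\phi\le\phi(Q)\}$ has no incoming flow. So at most one unit of flow leaves each.

Let $A\in\mathcal A_Q$ survive, with step $\sigma$ on $R$ and hyperedge $h$. Then $\sigma$ has cost 1 and carries flow, so its ends have different potentials. The interval $[\phi(h^-),\phi(h^+)]$ contains the potentials of all members of $h$. It therefore has positive length and contains $\phi(Q)$. Thus $h^-\to h^+$ carries $b$ units and leaves one of the two sets. This proves the claim.

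In particular, nothing survives the round with $b=4$, so no witness of order $j$ remains.

**The total capacity is small.** By the claim and the first fact, at most $2W/b$ members of $\mathcal A_Q$ survive a round. Doubling their capacities adds at most $2W$. By the second fact, the total in the first round is at most 1. Hence, at the end,
$$\sum_{A\in\mathcal A_Q}b_A\le1+2W(W^2+2)\le3W^3.\tag{3.4}$$

**The new variants.** Decompose each final flow into simple paths, discarding cycles. Each path gives a $j$-variant. Its steps and positions form disjoint intervals of $R$, and old jumps are used as they stand or reversed. A sequence of witness hyperedges between two positions becomes a level-$j$ walk inside the union of their stars. Such a walk exists because the stars are connected and consecutive ones share a cell.

Each $j$-margin of the variant is either a single rich position or an initial segment of a span of $R$ from the place where a jump attaches. For a witness hyperedge, both the walk and these margins contribute to the footprint only cells of the star. For an old jump, they contribute only cells touched by its fresh positions.

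A witness serves fewer than $W$ pairs, and a fresh position is associated with at most two jumps. By (3.4) and (L2), the footprint weight at $Q$ is at most $3W^4+1\le\sqrt{k_j}$. This is (A3).

The rejection rule keeps witness steps more than $T_j$ steps from the ends of $R$. Old jumps attach at rich positions or in the middle thirds of full $(j+1)$-margins. So no $j$-margin is terminal, which gives (A1). Finally, the positions counted in (A2) belong to $R$, so (I1) bounds their number. ∎

To finish stage $j$, draw $n$ independent variants for each pair and apply the descent to each. The new distribution is uniform on the $n$ outcomes. Where a new hub step meets the hub step of an old jump, merge the two. Each outcome is then a $(j-1)$-variant of the drawn route that avoids deleted steps.

By Lemma 3.4(a), the fresh weight touching a given $(j-1)$-cell has expectation at most $k_j^{-1/4}$. One sample contributes at most $k_j^{O(1)}/n$, and $k_j$ is polylogarithmic in $n$. By a Chernoff bound, with high probability all these weights are at most $1/2$. We repeat the sampling until this holds, which establishes (L1) and (L2) for $j-1$.

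After stage $i+2$, we check the invariants for pass $i+1$.

- No witness remains, so all quotas are respected. Together with Lemma 3.3, this gives (I2).
- A step claiming an $(i+1)$-cell has fresh ends, and each position is an end of at most two steps. This gives (I3).
- The last descent uses each cell at most once per route. By (F1), it adds $O(k_{i+2}^C)$ positions per vertex to those of the drawn route. No terminal margin is created, so (I1) holds.

The last pass, $i=J-2$, has no alteration stages. All its witnesses have order at least $J$ and are removed by rejection.

### 3.4 Combining the Levels

**Proof of Theorem 3.1:** After the last pass, each remaining pair has one route, with levels at most $J-2$. For every $\ell\le J-2$, each $\ell$-cell is claimed by fewer than $W_{\ell+2}$ routes. Apply Lemma 3.4(b) for $j=J-2,\dots,2$, and then apply Lemma 3.5.

We check admissibility at each level $j$. No terminal margins are created, so (A1) and the separation condition persist. By Lemma 3.3 and (∗), each $j$-cell is claimed by at most $W_{j+2}+O(1)\le\sqrt{k_j}$ routes, which gives (A3).

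For (A2), consider a position created inside a jump of level at least $j$. Unless it is $j$-rich, it remains adjacent to a step of level at least $j$ until the descent from level $j$. So all positions counted in (A2) were present in the route drawn in pass $j-1$, and (I1) applies. For $j=1$, they belong to the original simple path.

Now replace each hub step by a path in the spanning tree of its hub, and shorten each resulting walk to a simple path. Before this replacement, every run of hub steps contains an exit vertex of the last descent. Different routes have distinct exit vertices, so at most $|X|$ routes use the tree of a hub $X$. An edge $e$ therefore carries:

- at most $u_e/2$ routes from edge steps;
- at most $u_e/4$ routes from hub steps, by (H1);
- at most one route from links.

The total is at most $u_e$ if $u_e\ge4$. If $u_e<4$, the first two contributions vanish. The solution is feasible.

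Pair $p$ initially draws a route with probability $\varepsilon x_p$. Given this, it is rejected with probability at most $1/8+\sum_{i\ge1}2^{-i-3}=1/4$, by (3.3). The expected profit is thus at least $\frac34\varepsilon\sum_pw_px_p$.

There are polylogarithmically many passes, stages and rounds, and each takes expected polynomial time. Lemma 2.1 completes the proof. ∎

## 4 Hypercube Networks

In the hypercube each edge has many short detours, and one round of repairs suffices.

**Theorem 4.1** *No-bottleneck UFP on the hypercube has a randomized constant-factor approximation relative to the LP optimum. The constant does not depend on the dimension.*

**Proof:** Let $n=2^d$ and consider a unit instance. The hypercube has flow number $O(d)$ [11]. By [2, Theorem 3.2 and Section 3.1], we can compute a fractional solution with at least half the optimum profit in which every path has $O(d^2)$ edges of capacity at most $d$. Independently for each pair, choose path $P$ with probability $\varepsilon f_P$, where $\varepsilon$ is a small absolute constant.

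Call an edge *low* if $u_e\le U=\lceil10\log d\rceil$. Reject a path if it contains an edge $e$ that is not low and carries at least $u_e-1$ other paths. For one edge this has probability at most $4^{-u_e}$. The rejection probability is therefore at most $O(d^2)4^{-U}+2^d4^{-d}=o(1)$.

For a low edge $e$ carrying $L_e$ sampled paths, let $X_e=\max(0,L_e-u_e+1)$. Then
$$\mathrm EX_e\le\sum_{t\ge u_e}(\mathrm e\varepsilon)^t\le6\varepsilon.$$
A *detour* for $e$ flips three distinct random coordinates other than that of $e$, then flips the coordinate of $e$, and then undoes the first three flips in reverse order. Let $q(e,g)$ be the probability that it uses the edge $g$. By symmetry, $\sum_eq(e,g)=7$. Hence $Y_g=\sum_{e\text{ low}}q(e,g)X_e$ has mean at most $42\varepsilon$.

One path changes $Y_g$ by at most $\delta=O(1/d)$. To see this, note that each of its $O(d^2)$ low edges has $g$ as the middle edge of its detour with probability $O(d^{-3})$. For $h\le3$, the edge $g$ can be the $h$-th edge from only $O(d^{h-1})$ starting vertices. Each of these meets at most two edges of the path, and the probability in each case is $O(d^{-h})$.

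Whenever $X_e>0$, we have $L_e\le UX_e$. So the decreases in $Y_g$ caused by removing single paths sum to at most $UY_g$. Theorem 2.5, applied to $Y_g/\delta$, gives
$$\Pr[Y_g>50\varepsilon]\le\exp(-\Omega(d/\log d)).$$
Reject a path also if $Y_g>51\varepsilon$ for an edge $g$ on a possible detour of one of its low edges. There are $O(d^5)$ such edges, and conditioning on the path adds at most $\delta$ to $Y_g$. This rejection again has probability $o(1)$.

On each low edge, keep up to $u_e-1$ of the remaining paths and give the others independent detours. It is bad for two detours to share an edge. The bad events involving one detour have total probability at most $7\cdot51\varepsilon\le1/100$, so Theorem 2.4(2) makes all detours edge-disjoint. Every edge now carries at most $u_e-1$ original paths and one detour. Pair $p$ is routed with probability $(1-o(1))\varepsilon x_p$, and Lemma 2.1 finishes the proof. ∎

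## 5 Concluding Remarks

The constants in Theorem 3.1 are very large, and we have not tried to reduce them. Some lower bound on the sizes of the factors in Theorem 1.1 is necessary, since a factor with one vertex allows every connected bounded-degree graph. We do not know the smallest size that suffices.

Our algorithms route only a constant fraction of the flow. It would be interesting to know whether, in the same products, every set of unit demands that is fully routable fractionally can be routed integrally with constant congestion.

## References

[1] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30, 2010.

[2] A. Chakrabarti, C. Chekuri, A. Gupta, and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47, 2007. Numbering refers to the version of September 2005.

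[3] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2, 2006.

[4] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3, 2007.

[5] C. Chekuri, G. Naves, and F. B. Shepherd. Maximum edge-disjoint paths in $k$-sums of graphs. In *Proc. ICALP*, 2013. arXiv:1303.4897.

[6] A. M. Frieze. Edge-disjoint paths in expander graphs. *SIAM Journal on Computing*, 30, 2001.

[7] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

[8] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[9] J. Kleinberg and É. Tardos. Disjoint paths in densely embedded graphs. In *Proc. FOCS*, 1995.

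[10] S. Kolliopoulos and C. Stein. Approximating disjoint-path problems using packing integer programs. *Mathematical Programming*, 99, 2004.

[11] P. Kolman and C. Scheideler. Improved bounds for the unsplittable flow problem. *Journal of Algorithms*, 61, 2006.

[12] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.

[13] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

[14] C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms*, 29, 2006.

[15] R. A. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *Journal of the ACM*, 57, 2010.

[16] L. Séguin-Charbonneau and F. B. Shepherd. Maximum edge-disjoint paths in planar graphs with congestion 2. In *Proc. FOCS*, 2011.

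[17] A. Srinivasan. New approaches to covering and packing problems. In *Proc. SODA*, 2001.

[18] L. G. Valiant. A scheme for fast parallel communication. *SIAM Journal on Computing*, 11, 1982.

## A The Technical Lemmas on Witnesses

**Proof of Lemma 3.7:** Call a route *present* at a vertex $v$ if it has an undeleted step at $v$ that is virtual, is $j$-active, or is an edge step on an edge of capacity below $8T_j$.

We first show that $k_j^{O(1)}$ routes are present at $v$, in expectation or deterministically as the lemma requires. Such a route either claims the $\ell$-cell of $v$ for some $\ell\le i$, or has an edge step on one of at most $\Delta$ edges of capacity $k_j^{O(1)}$. Invariant (I2) handles the cells and edges that are not resources of this pass. For a resource, the expected number of claimants is below its quota. If there is no witness of order above $j$, the actual number is below the larger of its quota and $W_{j+1}$. This gives the bound.

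Now suppose that a $j$-span from a $j$-active step $\sigma$ reaches a vertex $z$. If it does so without taking a step, the route is present at $z$. Otherwise its last step starts in a hub $X$ with fewer than $T_j$ vertices, and $X$ contains $z$ or a neighbor of $z$.

Follow the span backwards for as long as it stays in $X$. We reach either an end of $\sigma$ or a step entering $X$ from another hub with fewer than $T_j$ vertices. In the second case, that step is virtual or, by (H2), uses an edge of capacity below $8T_j$. In both cases the route is present at a vertex of $X$.

So the route is present at one of $O(T_j)$ vertices determined by $z$. By (I1), each route has $k_j^{O(1)}$ steps whose spans reach $z$. By (3.1), only $k_j^{O(1)}$ vertices $z$ touch $Q$. Multiplying these bounds proves both statements. ∎

**Proof of Lemma 3.8:** Put $\theta_j=2+2^{-j}$. We show by induction on $j$ that for every pair, every possible route $R$ of that pair, and every step $\sigma$ of $R$,
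$$\mathrm E\Bigl[\ \sum_{A\ni\sigma}\theta_j^{|A|}\ \Bigm|\ R\text{ is drawn}\Bigr]\le1,\tag{A.1}$$
where the sum is over order-$j$ witnesses. Since $\theta_j^{|A|}\ge2^{W_j}$, this gives the probability bound.

Consider first the witnesses of type (W1) for a resource of quota $q$. By independence, the expected number of ways to choose $m-1$ claiming steps from distinct other routes is at most $(q/100)^{m-1}/(m-1)!$. The contribution of this resource is at most
$$\sum_{m\ge\max(q,W_j)}3^m\,\frac{(q/100)^{m-1}}{(m-1)!}\le2^{-W_j}.$$
The step $\sigma$ claims $k_i^{O(1)}$ resources, so type (W1) contributes at most $1/2$ in total.

A witness of type (W2) is a union of parts of order $j-1$. Each part has at least $W_{j-1}$ steps. Replacing $\theta_{j-1}$ by $\theta_j$ therefore multiplies its weight by at most
$$\eta=\exp\bigl(-W_{j-1}/2^{j+2}\bigr).$$
Let $B=k_{j-1}^{O(1)}$ bound both the number of cells in the star of a part and the expectation in Lemma 3.7 at level $j-1$.

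By induction, the choices of a part containing $\sigma$, together with a cell $Q$ of its star, have expected total weight at most $B\eta$. For a fixed $Q$, Lemma 3.7 and the induction hypothesis show that all parts with $Q$ in their star also have expected total weight at most $B\eta$.

Before deletions, whether a set is a witness depends only on the routes of its own pairs, and so does its star. Different parts use disjoint sets of pairs, so the bounds multiply. Type (W2) thus contributes at most $\sum_{m\ge1}(B\eta)^m\le1/2$, since $W_1$ is large. This proves (A.1).

Finally, we list the witnesses by increasing order. For (W1), enumerate the subsets of claiming steps, from distinct routes, that reach the quota of a resource. For (W2), enumerate at each cell the families of parts that use disjoint sets of routes. The sums above count all such families, including those too small to be witnesses. Their expected number is therefore polynomial, even conditioned on one route. By Markov's inequality, a polynomial time bound holds with probability at least $1-1/n$. Deletions only shorten these lists. ∎
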